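\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Optimal actuator location beyond analytic potentials]
{Optimal Actuator Location for Degenerate Parabolic Equations beyond Analytic Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We look for the actuator set of prescribed measure that minimizes the worst-case norm of approximate controls for $y_t-(x^\alpha y_x)_x+a(x)y=\chi_\omega u$ on $(0,1)$. Here $0<\alpha<2$, $a$ is bounded, and the zero control is assumed not to suffice. The actuator may reach the degeneracy point.

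When the controls stop before the final time, we prove that the optimal set exists and is unique for every smooth potential that is represented by its Taylor series wherever that series converges. This covers analytic, quasi-analytic and generic smooth potentials. The set is then a finite union of intervals if $\alpha<1$, if $a$ is analytic at $0$, or if actuators are kept away from $0$. When the controls act up to the final time, existence and uniqueness hold if the potential is rougher than the target, in a precise sense. In both regimes they hold for $a+tw$, with $a$ any bounded potential and $t$ outside a countable set. The direction $w$ is an explicit smooth function in the first regime and a continuous function adapted to the target in the second.

Counterexamples show that some condition on the potential is needed. They also show that, for controls acting up to the final time, analyticity does not suffice, contrary to a statement of Liu, Wu and Yang.
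\end{abstract}

\maketitle

\section{Introduction}

Parabolic equations whose diffusion vanishes at the boundary arise in boundary layer theory, climatology and genetics. Their controllability from open sets was established by Carleman estimates in \cite{ACF,CMV08,CMV16}. Observability and spectral inequalities on measurable sets were obtained in \cite{LWYZ,LW}.

Once any set of positive measure can serve as an actuator, one may ask which set of a given measure is best. For linear-quadratic costs, actuator placement and design were studied in \cite{Morris,KKS,AW}. For minimal norm controls of the heat equation, an optimal location was found in \cite{GY} within a restricted class of open sets. General measurable sets were treated in \cite{GXY}, and in \cite{YZ} for stochastic equations, by relaxing sets to densities and solving a zero-sum game.

An optimal density is the characteristic function of a set as soon as the associated switching function is not constant on a set of positive measure. The usual way to check this is real analyticity. It is used in \cite{PTZ15,PTZ17} for randomized criteria and in \cite{MPT} for the large-time limit of the observability constant. A different approach, in which an affine control problem is made bang-bang by perturbing its cost, is developed in \cite{DW}.

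The closest work to ours is that of Liu, Wu and Yang \cite{LWY}, who adapt to degenerate equations a scheme that they attribute to earlier work on the heat equation. They consider the operator $(x^\alpha y_x)_x-a(x)y$, actuators in $(\epsilon,1)$ with $\epsilon>0$, and controls acting during $(\tau,T)$ with $\tau>0$. Their Theorem 2.5 states that, for analytic $a$, an optimal set exists and every optimal set is an upper level set of an analytic function.

We let the controls act during $(\tau,\sigma)$, where $0\le\tau<\sigma\le T$, and we allow $\epsilon=0$. Our results are the following.
\begin{enumerate}[(1)]
\item For $\sigma<T$, analyticity can be replaced by the absence of points at which the Taylor series of the smooth potential $a$ converges to the wrong function. The optimal set is then unique. Under a mild condition at the degeneracy point, it is a finite union of intervals and satisfies a stability estimate. There is also a criterion for potentials that are merely bounded (Theorem \ref{thm:main}).
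\item For $\sigma=T$, the optimal set exists and is unique if $a$ is rougher than the target (Theorem \ref{thm:final}).
\item In either case, every bounded potential has arbitrarily small perturbations for which the optimal set exists and is unique (Theorem \ref{thm:generic}).
\item An optimal set can fail to exist for a smooth potential and, if $\sigma=T$, for a polynomial potential (Theorem \ref{thm:counter}).
\end{enumerate}
By (4), Theorem 2.5 of \cite{LWY} is not correct as stated. Its proof relies on the analyticity estimate \cite[(5.1)]{LWY}, which requires the control interval to stay away from the time at which the adjoint equation starts. That time is $T$, so the relevant restriction is $\sigma<T$ rather than $\tau>0$. With this correction, the statement becomes a special case of (1).

Our main tool is a rigidity property. For $\sigma<T$, if the switching function is flat somewhere, then the potential must itself satisfy analytic bounds there. To prove this, we solve the twice differentiated flatness relation for $a$ and apply the method of majorants to the resulting closed nonlinear system. The elimination of the potential is borrowed from the theory of the Neumann system, in which a sum of squares of solutions of a Schr\"odinger equation is constant \cite{DLT,Flaschka}. To our knowledge it has not been used in actuator design. The relaxation and the game with mixed strategies follow \cite{GXY,LWY}, but we prove everything we need about them.

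Section 2 states the problem and the results. Section 3 collects properties of the adjoint equation, and Section 4 constructs the switching function. Sections 5--7 contain the proofs of the four theorems.

\section{Problem formulation and main results}

Let $T>0$, $\Omega=(0,1)$, $\alpha\in(0,2)$ and $p(x)=x^\alpha$. Functions are real valued. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\langle f,g\rangle=\int_\Omega fg\,dx$, and $|\cdot|$ for Lebesgue measure. The letter $C$ denotes positive constants that may change from line to line.

Let $V$ be the space of $v\in L^2(\Omega)$ that are locally absolutely continuous on $(0,1]$ and satisfy $\sqrt p\,v'\in L^2(\Omega)$, $v(1)=0$, and also $v(0)=0$ if $\alpha<1$. Its norm is given by $\|v\|_V^2=\|v\|^2+\|\sqrt p\,v'\|^2$. Set
\[
Av=(pv')',\qquad D(A)=\{v\in V:\ (pv')'\in L^2(\Omega),\ \text{and }(pv')(0)=0\text{ if }\alpha\ge1\}.
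\]
Then $-A$ is the self-adjoint operator associated with the form $\int_\Omega pv'w'dx$ on $V$; see \cite{ACF,CMV08}. Throughout, $a\in L^\infty(\Omega)$, $L=-A+a$ and $S(s)=e^{-sL}$.

Fix $\epsilon\in[0,1)$, $\lambda\in(0,1)$ and $0\le\tau<\sigma\le T$. Put $\Omega_1=(\epsilon,1)$ and
\[
W=\{\omega\subset\Omega_1\text{ measurable}:|\omega|=\lambda|\Omega_1|\},\quad
\cB=\Big\{\beta\in L^\infty(\Omega_1;[0,1]):\int_{\Omega_1}\beta=\lambda|\Omega_1|\Big\}.
\]
Sets are identified up to null sets, and densities are extended by zero to $\Omega$. For $\beta\in\cB$ and $u\in L^2(\Omega\times(\tau,\sigma))$, let $y(\cdot\,;y_0,\beta;u)$ be the mild solution of
\[
y_t-Ay+ay=\chi_{(\tau,\sigma)}\sqrt\beta\,u\quad\text{on }(0,T),\qquad y(0)=y_0\in L^2(\Omega).
\]
Given a target $y_d\in L^2(\Omega)$ and a tolerance $\varepsilon_0>0$, define
\begin{align*}
N(y_0,\beta)&=\inf\{\|u\|_{L^2(\Omega\times(\tau,\sigma))}:\ \|y(T;y_0,\beta;u)-y_d\|\le\varepsilon_0\},\\
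N(\beta)&=\sup_{\|y_0\|\le1}N(y_0,\beta),\qquad N(\omega)=N(\chi_\omega).
\end{align*}
The actuator location problem and its relaxation are
\[
\textbf{(OP)}\quad \overline N=\inf_{\omega\in W}N(\omega),\qquad\qquad
\textbf{(ROP)}\quad N^*=\inf_{\beta\in\cB}N(\beta).
\]
To exclude the trivial case $N\equiv0$, we assume
\[
\textbf{(H)}\qquad \|S(T)y_0-y_d\|>\varepsilon_0\quad\text{for some }y_0\text{ with }\|y_0\|\le1.
\]

\begin{definition}\label{def:wp}
Problem (OP) is \emph{well posed} if there are $H\in C^1(\Omega)$ and $c>0$ such that
\[
\omega^*=\{x\in\Omega_1:H(x)>c\}
\]
is the unique solution of (OP), $\chi_{\omega^*}$ is the unique solution of (ROP), and $|\omega_n\triangle\omega^*|\to0$ for every minimizing sequence $(\omega_n)$ of (OP).
\end{definition}

We use three notions concerning the potential.

\begin{definition}\label{def:a}
(1) Let $a\in C^\infty(\Omega)$. A point $x_0\in\Omega$ is a \emph{Cauchy point} of $a$ if the Taylor series of $a$ at $x_0$ has positive radius of convergence, but represents $a$ in no neighborhood of $x_0$.

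(2) The potential $a$ \emph{has an analytic jet} on a measurable set $E\subset\Omega$ if there are locally Lipschitz functions $b_0,b_1,\dots$ on $\Omega$ such that, for a.e.\ $x\in E$,
\[
a(x)=b_0(x),\qquad b_n'(x)=(n+1)b_{n+1}(x)\ \ (n\ge0),\qquad \limsup_{n\to\infty}|b_n(x)|^{1/n}<\infty.
\]

(3) For $h>0$ let
\[
\varpi(h)=h+\inf_{v\in V}\big(\|y_d-v\|+h\|v\|_V\big).
\]
Let $\cN$ be the vector space of $f\in L^1_{\rm loc}(\Omega)$ such that $\int_K|f(x+h)-f(x)|dx=O(\varpi(h))$ as $h\to0^+$, for every compact $K\subset\Omega$. We call $a$ \emph{rougher than $y_d$} if it coincides with no element of $\cN$ on a set of positive measure.
\end{definition}

\begin{remark}
Analytic functions have no Cauchy points. Neither do the members of a quasi-analytic Denjoy--Carleman class containing the analytic functions. Nor do the smooth functions whose Taylor series has radius zero at every point, and these form a residual subset of $C^\infty[0,1]$ by \cite{SZ}.
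\end{remark}

\begin{remark}\label{rem:varpi}
Since $V$ is dense in $L^2(\Omega)$, we have $\varpi(h)\to0$ as $h\to0$. If $y_d\in V$, then $h\le\varpi(h)\le(1+\|y_d\|_V)h$. In that case $\cN=BV_{\rm loc}(\Omega)$, independently of $y_d$.
\end{remark}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $\sigma<T$ and $a\in L^\infty(\Omega)$, and assume {\rm(H)}.
\begin{enumerate}[\rm(i)]
\item Outside a set on which $a$ has an analytic jet, every solution of {\rm(ROP)} takes only the values $0$ and $1$ a.e. If $a$ has an analytic jet on no set of positive measure, then {\rm(OP)} is well posed.
\item If $a\in C^\infty(\Omega)$ has no Cauchy point, then {\rm(OP)} is well posed. Moreover, $H$ can be taken smooth, and analytic wherever $a$ is analytic, with $\{H=c\}$ having no accumulation point in $\Omega$.
\item In case {\rm(ii)}, suppose that $\epsilon>0$, or $\alpha<1$, or $a$ extends analytically to a neighborhood of $0$. Then $\omega^*$ is a finite union of intervals, and there are $C>0$ and $k\ge2$ such that
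\begin{equation}\label{eq:stab}
|\omega\triangle\omega^*|^k\le C\big(N(\omega)^2-N(\omega^*)^2\big)\qquad\text{for all }\omega\in W.
\end{equation}
\end{enumerate}
\end{theorem}

The next theorem treats the control interval used in \cite{LWY}.

\begin{theorem}\label{thm:final}
Let $\sigma=T$ and assume {\rm(H)}. If $a\in L^\infty(\Omega)$ is rougher than $y_d$, then {\rm(OP)} is well posed.
\end{theorem}

Both criteria can be met by perturbing an arbitrary potential.

\begin{theorem}\label{thm:generic}
{\rm(i)} Let $w(x)=\sum_{j\ge1}e^{-2^j}\cos(4^jx)$, which is a $C^\infty$ function. For every $a_0\in L^\infty(\Omega)$ there is a countable set $D\subset\R$, depending only on $a_0$, with the following property. If $t\notin D$ and $a=a_0+tw$, then {\rm(OP)} is well posed for all data that satisfy $\sigma<T$ and {\rm(H)}.

{\rm(ii)} Given $\alpha$ and $y_d\in L^2(\Omega)$, there is $w\in C[0,1]$ with the following property. For every $a_0\in L^\infty(\Omega)$ and all $t$ outside a countable set, {\rm(OP)} with $a=a_0+tw$ is well posed for all remaining data that satisfy $\sigma=T$ and {\rm(H)}. For targets in $V$, the function $w$ and the countable set can be chosen independently of $y_d$, with $w\in C^\gamma[0,1]$ for all $\gamma<1$.
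\end{theorem}

Finally, neither the conditions on $a$ nor the restriction $\sigma<T$ can be dropped from Theorem \ref{thm:main}.

\begin{theorem}\label{thm:counter}
Let $\alpha,\epsilon,\lambda,\tau,\sigma,T,\varepsilon_0$ be given.
\begin{enumerate}[\rm(i)]
\item There are $a_0\in C^\infty[0,1]$ and $y_d\in V$ such that, for $a=a_0$, {\rm(H)} holds and {\rm(OP)} has no solution.
\item Let $\sigma=T$ and $\epsilon>0$. For every $a$ in some $H^1(\Omega)$-neighborhood of $a_0$, and in particular for some polynomial $a$, there is $y_d\in V$ such that {\rm(H)} holds and {\rm(OP)} has no solution.
\end{enumerate}
\end{theorem}

Thus, for $\sigma=T$ and $\epsilon>0$, the potentials for which (OP) is well posed for all $y_d\in V$ satisfying (H) are dense in $C^\gamma[0,1]$ for every $\gamma<1$, but not in $C^1[0,1]$.

\section{Auxiliary conclusions}

Let $d(x)=\int_x^1t^{-\alpha}dt$ if $\alpha\ge1$, and $d(x)=\min\{\int_0^xt^{-\alpha}dt,\int_x^1t^{-\alpha}dt\}$ if $\alpha<1$. Then $d\in L^1(\Omega)$, and the Cauchy--Schwarz inequality gives
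\begin{equation}\label{eq:point}
|v(x)|^2\le d(x)\|v\|_V^2\qquad(v\in V,\ x\in\Omega).
\end{equation}
Hence $\sum_jv_j^2\le d$ for every orthonormal basis $(v_j)$ of $V$, so the embedding $V\subset L^2(\Omega)$ is Hilbert--Schmidt. Therefore $L$ has an orthonormal basis of eigenfunctions $e_j$, with eigenvalues $\nu_1\le\nu_2\le\cdots$, and the numbers $k_j=(1+|\nu_j|)^{1/2}$ satisfy $\sum_jk_j^{-2}<\infty$. In particular,
\begin{equation}\label{eq:sum}
\sum_je^{Ck_j-s\nu_j}<\infty\qquad\text{for all }C,s>0.
\end{equation}
For $s>0$ the operator $S(s)$ is compact and injective. By the spectral theorem, for $0<s\le T$,
\begin{equation}\label{eq:semi}
\begin{gathered}
s\|S(s)\eta\|_V^2+\int_0^T\|S(r)\eta\|_V^2dr\le C\|\eta\|^2,\\
\|S(s)\eta\|_V^2+\int_0^T\|S(r)\eta\|_{D(A)}^2dr\le C\|\eta\|_V^2 .
\end{gathered}
\end{equation}
For a compact interval $K\subset(0,1]$, restriction maps $V$ continuously into $H^1(K)$ and $D(A)$ into $H^2(K)$.

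We work in the backward time $s=T-t$, in which the control interval is
\[
I=(s_1,s_2)=(T-\sigma,T-\tau).
\]
For $\eta\in L^2(\Omega)$ and $z(s)=S(s)\eta$, set
\[
G(\eta)=\int_Iz(s)^2ds,\qquad R(\eta)=2\int_Ip\,z_x(s)^2ds+z(s_2)^2-z(s_1)^2.
\]
For $\beta\in L^\infty(\Omega)$, set $\Lambda_\beta\eta=\int_IS(s)(\beta S(s)\eta)ds$. Then $\langle\Lambda_\beta\eta,\eta\rangle=\langle\beta,G(\eta)\rangle$, and $\Lambda_\beta$ is bounded from $L^2(\Omega)$ to $V$ by \eqref{eq:semi}.

\begin{lemma}\label{lem:uc}
If $\eta\ne0$, then $G(\eta)>0$ a.e.\ in $\Omega$.
\end{lemma}

\begin{proof}
Suppose that $G(\eta)=0$ on a set $E$ with $|E|>0$. The analytic map $s\mapsto\chi_ES(s)\eta$ vanishes on $I$, hence on $(0,\infty)$. Let $\nu$ be the least eigenvalue for which the projection $e$ of $\eta$ on the eigenspace is nonzero. Since $e^{\nu s}S(s)\eta\to e$ as $s\to\infty$, we get $e=0$ a.e.\ on $E$. This is impossible, because the zeros of a nonzero solution of $(pe')'=(a-\nu)e$ are isolated in $\Omega$.
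\end{proof}

\begin{lemma}\label{lem:G}
{\rm(1)} $G$ and $R$ are continuous quadratic maps from $L^2(\Omega)$ to $L^1(\Omega)$, and $G(\eta)\le C\|\eta\|^2d$. If $\eta_n\rightharpoonup\eta$, then $G(\eta_n)\to G(\eta)$ in $L^1(\Omega)$.

{\rm(2)} In the sense of distributions on $\Omega$,
\begin{equation}\label{eq:G}
(pG(\eta)')'=2aG(\eta)+R(\eta).
\end{equation}

{\rm(3)} Let $K\subset\Omega$ be compact. For small $h>0$ and all $\eta\in L^2(\Omega)$, $v\in V$,
\[
\int_K|R(\eta)(x+h)-R(\eta)(x)|dx\le C_K(\|\eta\|+\|v\|)(\|\eta-v\|+h\|v\|_V).
\]
\end{lemma}

\begin{proof}
(1) The bounds follow from \eqref{eq:point} and \eqref{eq:semi}. If $\eta_n\rightharpoonup\eta$, then $S(s)\eta_n\to S(s)\eta$ for each $s>0$. By dominated convergence the same holds in $L^2(I;L^2(\Omega))$.

(2) For $s>0$, the equation $z_s=(pz_x)_x-az$ gives
\[
(p(z^2)_x)_x=2pz_x^2+(z^2)_s+2az^2.
\]
Integrate over $(s,s_2)$ and let $s\downarrow s_1$.

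(3) Let $K'\subset\Omega$ be a compact interval with $K$ in its interior, and let $z=S(\cdot)v$. The product rule and \eqref{eq:semi} give
\begin{align*}
\|R(v)'\|_{L^1(K')}&\le C\|z\|_{L^2(I;H^1(K'))}\|z\|_{L^2(I;H^2(K'))}+C\sum_{i=1}^2\|z(s_i)\|\,\|z(s_i)\|_V\\
&\le C\|v\|\,\|v\|_V.
\end{align*}
By (1), $\|R(\eta)-R(v)\|_{L^1}\le C(\|\eta\|+\|v\|)\|\eta-v\|$. The integral to be estimated is at most $2\|R(\eta)-R(v)\|_{L^1}+h\|R(v)'\|_{L^1(K')}$.
\end{proof}

\section{The equivalent problems}

In this section $a\in L^\infty(\Omega)$ and $\sigma\le T$ are arbitrary. We give $\cB$ the weak-star topology, for which it is compact and metrizable.

\subsection{The dual problem}
Define
\[
\ell(\eta)=\|S(T)\eta\|+\langle y_d,\eta\rangle-\varepsilon_0\|\eta\|,\qquad
J(\beta,\eta)=\tfrac12\langle\beta,G(\eta)\rangle-\ell(\eta).
\]

\begin{lemma}\label{lem:dual}
Assumption {\rm(H)} holds if and only if $\ell$ takes a positive value. In that case there is a closed ball $X\subset L^2(\Omega)$ such that
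\begin{equation}\label{eq:dual}
-\tfrac12N(\beta)^2=\inf_{\eta\in L^2(\Omega)}J(\beta,\eta)=\min_{\eta\in X}J(\beta,\eta)<0\qquad(\beta\in\cB).
\end{equation}
Moreover, {\rm(ROP)} has a solution and $\overline N=N^*$. Every minimizer $\eta$ of $J(\beta,\cdot)$ satisfies
\begin{equation}\label{eq:EL}
\Lambda_\beta\eta=\frac{S(2T)\eta}{\|S(T)\eta\|}+y_d-\varepsilon_0\frac{\eta}{\|\eta\|}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1. Duality.}
Let $r\ge0$. The set
\[
\{y(T;0,\beta;u)+f:\ \|u\|_{L^2}\le r,\ \|f\|\le\varepsilon_0\}
\]
is convex and weakly compact, with support function $r\langle\beta,G(\eta)\rangle^{1/2}+\varepsilon_0\|\eta\|$. The infimum defining $N(y_0,\beta)$ is attained when it is finite. So $N(y_0,\beta)\le r$ if and only if this set contains $y_d-S(T)y_0$. Taking the supremum over $\|y_0\|\le1$, we find that
\[
N(\beta)\le r\iff \ell(\eta)\le r\langle\beta,G(\eta)\rangle^{1/2}\ \text{ for all }\eta.
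\]
The case $r=0$ is the assertion about (H). For $\eta\neq0$ we have $\langle\beta,G(\eta)\rangle>0$ by Lemma \ref{lem:uc}, and
\[
\min_{t\ge0}J(\beta,t\eta)=-\frac{\max\{\ell(\eta),0\}^2}{2\langle\beta,G(\eta)\rangle}.
\]
This proves the first equality in \eqref{eq:dual}, and the negativity under (H).

\emph{Step 2. A uniform bound.}
We claim that there is $c_0>0$ with
\begin{equation}\label{eq:coer}
\langle\beta,G(\eta)\rangle\ge c_0\|\eta\|^2\qquad\text{whenever }\beta\in\cB,\ \ell(\eta)\ge0.
\end{equation}
Otherwise there are $\beta_n\to\beta$ in $\cB$ and unit vectors $\eta_n\rightharpoonup\eta$ with $\ell(\eta_n)\ge0$ and $\langle\beta_n,G(\eta_n)\rangle\to0$. Compactness of $S(T)$ gives $\|S(T)\eta\|+\langle y_d,\eta\rangle\ge\varepsilon_0$, so $\eta\ne0$. Lemma \ref{lem:G}(1) gives $\langle\beta,G(\eta)\rangle=0$, which contradicts Lemma \ref{lem:uc}.

By \eqref{eq:coer}, $J(\beta,\eta)\le0$ implies $\|\eta\|\le2(\|S(T)\|+\|y_d\|)/c_0$. Let $X$ be the closed ball of this radius about $0$. With the weak topology it is compact and metrizable.

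\emph{Step 3. Conclusion.}
The function $-\ell$ is bounded and lower semicontinuous on $X$, and $\langle\beta,G(\eta)\rangle$ is uniformly continuous on $\cB\times X$. Hence the minimum in \eqref{eq:dual} is attained and depends continuously on $\beta$. Thus (ROP) has a solution.

Given $\beta\in\cB$, cut $\Omega_1$ into $n$ equal intervals, and choose in each a subinterval whose length is the integral of $\beta$ over that interval. Their union $\omega_n$ lies in $W$, and $\chi_{\omega_n}\to\beta$ in $\cB$. So $\overline N=N^*$.

Finally, a minimizer $\eta$ is nonzero, hence so is $S(T)\eta$. Thus $J(\beta,\cdot)$ is differentiable at $\eta$, and \eqref{eq:EL} follows.
\end{proof}

\subsection{The game and the switching function}
We use Sion's minimax theorem \cite{Sion} in the following form. Let $f$ be a real function on a product of two compact convex sets. If $f$ is concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second, then $\max\min f=\min\max f$.

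The weak and norm topologies of $X$ have the same Borel sets. So $G$ and $R$ are Bochner integrable in $L^1(\Omega)$ against any Borel probability measure on $X$.

\begin{proposition}\label{prop:switch}
Assume {\rm(H)}. There are a Borel probability measure $\mu$ on $X$ and $c>0$ such that the functions
\[
H=\int_XG(\eta)\,d\mu(\eta),\qquad F=-\frac1{2c}\int_XR(\eta)\,d\mu(\eta)
\]
have the following properties.
\begin{enumerate}[\rm(1)]
\item $H\in W^{2,1}_{\rm loc}(\Omega)\subset C^1(\Omega)$, $0\le H\le Cd$, and
\begin{equation}\label{eq:H}
2c\,(a-F)=(pH')'-2a(H-c).
\end{equation}
In particular, $a=F$ a.e.\ on $E:=\{x\in\Omega:H(x)=c\}$.
\item Let $\beta^*$ solve {\rm(ROP)}. Then $\mu$-a.e.\ $\eta$ minimizes $J(\beta^*,\cdot)$. Almost everywhere in $\Omega_1$, we have $\beta^*=1$ on $\{H>c\}$ and $\beta^*=0$ on $\{H<c\}$. Moreover,
\begin{equation}\label{eq:gap}
\int_{\Omega_1}|\beta-\beta^*|\,|H-c|\,dx\le N(\beta)^2-(N^*)^2\qquad(\beta\in\cB).
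\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Sion's theorem to $\widetilde J(\beta,\mu)=\int_XJ(\beta,\eta)d\mu(\eta)$, where $\mu$ ranges over the weak-star compact set of probability measures on $X$. Since $\min_\mu\widetilde J(\beta,\mu)=-\frac12N(\beta)^2$, we obtain a measure $\mu$ such that
\begin{equation}\label{eq:saddle}
-\tfrac12N(\beta)^2\le\widetilde J(\beta,\mu)\le-\tfrac12(N^*)^2<0\qquad(\beta\in\cB).
\end{equation}
For $\beta=\beta^*$ the first two inequalities are equalities. Hence $\mu$-a.e.\ $\eta$ minimizes $J(\beta^*,\cdot)$, and $\beta^*$ maximizes $\langle\beta,H\rangle$ on $\cB$. Subtracting, we also get
\begin{equation}\label{eq:gap0}
\langle\beta^*-\beta,H\rangle\le N(\beta)^2-(N^*)^2.
\end{equation}

By \eqref{eq:saddle}, $\mu$ is not the point mass at $0$. So $H>0$ a.e.\ by Lemma \ref{lem:uc}. Choose $c$ with
\[
|\Omega_1\cap\{H>c\}|\le\lambda|\Omega_1|\le|\Omega_1\cap\{H\ge c\}|.
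\]
Then $c>0$, and there is $\bar\beta\in\cB$ with $\chi_{\{H>c\}}\le\bar\beta\le\chi_{\{H\ge c\}}$ on $\Omega_1$. For any such $\bar\beta$ and any $\beta\in\cB$,
\[
\langle\bar\beta-\beta,H\rangle=\langle\bar\beta-\beta,H-c\rangle=\int_{\Omega_1}|\bar\beta-\beta|\,|H-c|\,dx.
\]
Taking $\beta=\beta^*$ shows that $\beta^*=\bar\beta$ a.e.\ where $H\ne c$. We may therefore take $\bar\beta=\beta^*$, and \eqref{eq:gap0} becomes \eqref{eq:gap}.

Integrating \eqref{eq:G} against $\mu$ gives $(pH')'=2aH-2cF\in L^1(\Omega)$. This proves the regularity of $H$ and \eqref{eq:H}. The bound $H\le Cd$ comes from Lemma \ref{lem:G}(1). The derivative of a locally absolutely continuous function vanishes a.e.\ on each of its level sets. Applying this to $H$ and then to $pH'$, we get $(pH')'=0$ a.e.\ on $E$. So $a=F$ a.e.\ on $E$.
\end{proof}

\begin{corollary}\label{cor:wp}
If $|E|=0$, then {\rm(OP)} is well posed, and for all $\omega\in W$ and $t>0$,
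\begin{equation}\label{eq:t}
|\omega\triangle\omega^*|\le|\Omega_1\cap\{|H-c|<t\}|+t^{-1}\big(N(\omega)^2-N(\omega^*)^2\big).
\end{equation}
\end{corollary}

\begin{proof}
Problem (ROP) has a solution, and by Proposition \ref{prop:switch}(2) every solution equals $\chi_{\omega^*}$. Hence $\omega^*\in W$ is the unique solution of (OP). Inequality \eqref{eq:t} follows from \eqref{eq:gap}. The first term on its right side tends to $0$ with $t$, so minimizing sequences converge.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

In this section $s_1=T-\sigma>0$, and $\mu,c,H,F,E$ are as in Proposition \ref{prop:switch}. We first rewrite the adjoint equation as an evolution in the variable $x$.

Let $\cH=L^2(X,\mu)$, with scalar product $(\cdot,\cdot)$, and let $q=1/p$. For $x\in\Omega$ and $s\in\bar I$, define elements of $\cH$ by
\[
\varphi(x,s):\eta\mapsto(S(s)\eta)(x),\qquad \psi(x,s):\eta\mapsto p(x)(S(s)\eta)'(x).
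\]
For $f\in Y_m:=C^m(\bar I;\cH)$, put $|f|_m=\max_{\bar I}\|\partial_s^mf\|_\cH$.

Because $s_1>0$, the spectral theorem gives $\|\partial_s^mS(s)\|_{L^2\to D(A)}\le C^{m+1}m!$ on $\bar I$. Also, $v\mapsto(v,pv')$ is bounded from $D(A)$ to $H^1(K)^2\subset C^{1/2}(K)^2$ for each compact interval $K\subset\Omega$. Since $X$ is bounded, $\varphi$ and $\psi$ are continuous functions of $x$ with values in every $Y_m$, and
\begin{equation}\label{eq:time}
|\varphi(x)|_m+|\psi(x)|_m\le C_K^{m+1}m!\qquad(x\in K,\ m\ge0).
\end{equation}
They satisfy, in integrated form,
\begin{equation}\label{eq:side}
\varphi'=q\psi,\qquad\psi'=\partial_s\varphi+a\varphi,
\end{equation}
where the prime denotes $\partial_x$. So they are locally Lipschitz with values in every $Y_m$, and \eqref{eq:side} holds in every $Y_m$ at each Lebesgue point of $a$. By Fubini's theorem,
\begin{equation}\label{eq:HF}
H=\int_I(\varphi,\varphi)\,ds,\qquad F=-\frac qc\int_I(\psi,\psi)\,ds-\frac1{2c}\big[(\varphi,\varphi)\big]_{s_1}^{s_2}.
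\end{equation}

On $E$ we have $a=F$ a.e., and this substitution makes \eqref{eq:side} a closed system. We now define the coefficients of its formal power series solution at each base point $x$. Put $q_i=q^{(i)}/i!$, $\varphi_0=\varphi$, $\psi_0=\psi$, and for $n\ge0$,
\begin{equation}\label{eq:rec}
\begin{aligned}
b_n&=-\frac1c\sum_{i+j+k=n}q_i\int_I(\psi_j,\psi_k)\,ds-\frac1{2c}\sum_{j+k=n}\big[(\varphi_j,\varphi_k)\big]_{s_1}^{s_2},\\
(n+1)\varphi_{n+1}&=\sum_{i+j=n}q_i\psi_j,\qquad
(n+1)\psi_{n+1}=\partial_s\varphi_n+\sum_{i+j=n}b_i\varphi_j .
\end{aligned}
\end{equation}
Then $b_0=F$. By induction, $\varphi_n$ and $\psi_n$ are locally Lipschitz with values in every $Y_m$, and each $b_n$ is locally Lipschitz on $\Omega$.

\begin{lemma}[Rigidity]\label{lem:rigid}
{\rm(1)} For every $x\in\Omega$, we have $\limsup_n|b_n(x)|^{1/n}<\infty$.

{\rm(2)} The potential $a$ has an analytic jet on $E$.

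{\rm(3)} Let $a\in C^\infty(\Omega)$. Then $H\in C^\infty(\Omega)$. If $H-c$ vanishes to infinite order at $x_0\in\Omega$, then the Taylor series of $a$ at $x_0$ has positive radius of convergence.
\end{lemma}

\begin{proof}
(1) Fix $x$, and consider the formal power series
\[
z(\xi,\zeta)=\sum_{n,m\ge0}z_{nm}\xi^n\zeta^m,\qquad z_{nm}=\frac{|\varphi_n(x)|_m+|\psi_n(x)|_m}{m!},
\]
and $Q(\xi)=\sum_i|q_i(x)|\xi^i$. We write $\ll$ for coefficientwise inequality. The series $Q$ converges for $|\xi|<x$, and $1\ll Q$. The series $z(0,\zeta)$ converges near $0$ by \eqref{eq:time}.

With $C_0=(T+1)/c$, the first line of \eqref{eq:rec} gives
\begin{equation}\label{eq:maj}
\sum_n|b_n(x)|\xi^n\ll C_0Q(\xi)z(\xi,0)^2 .
\end{equation}
The second line gives
\[
(n+1)z_{n+1,m}\le(m+1)z_{n,m+1}+\sum_{i+j=n}\big(|q_i(x)|+|b_i(x)|\big)z_{jm}.
\]
Since $z(\xi,0)\ll z(\xi,\zeta)$, it follows that
\[
\partial_\xi z\ll\partial_\zeta z+Qz+C_0Qz^3.
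\]
By the Cauchy--Kovalevskaya theorem \cite[Chapter 3]{John}, the problem
\[
\partial_\xi Z=\partial_\zeta Z+QZ+C_0QZ^3,\qquad Z(0,\zeta)=z(0,\zeta),
\]
has a solution $Z=\sum Z_{nm}\xi^n\zeta^m$ that is analytic near $(0,0)$. The coefficient of $\xi^n\zeta^m$ on the right side of this equation is a polynomial, with nonnegative coefficients, in the $Z_{jl}$ with $j\le n$. Induction on $n$ therefore yields $z\ll Z$. Now \eqref{eq:maj} proves (1).

(2) Almost every $x\in E$ is a Lebesgue point of $a$ at which $a(x)=b_0(x)$. We claim that, at such a point and for all $n$,
\begin{equation}\label{eq:der}
\varphi_n'=(n+1)\varphi_{n+1},\qquad\psi_n'=(n+1)\psi_{n+1},\qquad b_n'=(n+1)b_{n+1},
\end{equation}
the first two derivatives being taken in every $Y_m$. We use the following form of the product rule. If $f_i'=(i+1)f_{i+1}$ and $g_i'=(i+1)g_{i+1}$ at $x$ for $i\le n$, then
\begin{equation}\label{eq:conv}
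\Big(\sum_{i+j=n}f_ig_j\Big)'=(n+1)\sum_{i+j=n+1}f_ig_j\quad\text{at }x.
\end{equation}
This holds for any bounded bilinear product, and likewise for three factors.

For $n=0$, the first two identities in \eqref{eq:der} are \eqref{eq:side} with $a(x)=b_0(x)$. Suppose that they hold up to order $n$. Then \eqref{eq:conv} and the first line of \eqref{eq:rec} give the third identity up to order $n$. Differentiating the second line of \eqref{eq:rec}, we obtain
\begin{align*}
\varphi_{n+1}'&=\sum_{i+j=n+1}q_i\psi_j=(n+2)\varphi_{n+2},\\
\psi_{n+1}'&=\partial_s\varphi_{n+1}+\sum_{i+j=n+1}b_i\varphi_j=(n+2)\psi_{n+2}.
\end{align*}
This proves \eqref{eq:der}, which together with (1) gives (2).

(3) By \eqref{eq:side} and induction, $\varphi$ and $\psi$ are smooth in $x$ with values in every $Y_m$. So $H$ and $F$ are smooth by \eqref{eq:HF}. By \eqref{eq:H}, $a$ and $F$ have the same Taylor series at $x_0$. Leibniz's rule, applied to \eqref{eq:side} and \eqref{eq:HF}, then shows that the Taylor coefficients of $\varphi,\psi,a$ at $x_0$ satisfy the recursion \eqref{eq:rec}. Hence $a^{(n)}(x_0)/n!=b_n(x_0)$ for all $n$, and (1) applies.
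\end{proof}

The next lemma transfers analyticity from $a$ to $H$ and treats the degeneracy point.

\begin{lemma}\label{lem:anal}
{\rm(1)} If $a$ is analytic near $x_0\in\Omega$, then so is $H$.

{\rm(2)} Let $\alpha\ge1$, and suppose that $a$ extends analytically to a neighborhood of $0$. Then either $H\equiv c$ near $0$, or $x^{-\gamma}(H(x)-c)$ has a finite nonzero limit as $x\to0^+$ for some $\gamma\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:point}, $|e_j(x)|\le Ck_jd(x)^{1/2}$. In view of \eqref{eq:sum}, expanding $S(s)\eta$ in eigenfunctions gives the absolutely convergent series
\begin{equation}\label{eq:exp}
H=\sum_{i,j}h_{ij}e_ie_j,\qquad |h_{ij}|\le Ce^{-s_1(\nu_i+\nu_j)},
\end{equation}
where $h_{ij}=\int_Ie^{-s(\nu_i+\nu_j)}ds\int_X\langle\eta,e_i\rangle\langle\eta,e_j\rangle\,d\mu$. Below, constants do not depend on $j$.

(1) Take a complex disc about $x_0$ on which $a$ and $q$ are bounded and holomorphic. The vector $(k_je_j,pe_j')$ solves a linear first order system whose matrix is holomorphic and of norm at most $Ck_j$ on this disc. Its value at $x_0$ is $O(k_j^2)$. By Gronwall's inequality along radii, $e_j$ extends holomorphically to the disc with $|e_j|\le Ce^{Ck_j}$. So \eqref{eq:exp} converges uniformly there, by \eqref{eq:sum}.

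(2) Put $\kappa=2-\alpha\in(0,1]$ and $\Gamma=\{n+l\kappa:n,l=0,1,2,\dots\}$. Let $\mathfrak A$ be the Banach algebra of series $f=\sum_{\gamma\in\Gamma}f_\gamma x^\gamma$ with $\|f\|_{\mathfrak A}=\sum|f_\gamma|r^\gamma<\infty$. Here $r\in(0,1)$ is chosen so small that $a$ is given on $(0,r]$ by an element of $\mathfrak A$. The operator $Pf(x)=\int_0^xt^{-\alpha}\int_0^tf(t')\,dt'dt$ satisfies
\[
Px^\gamma=\frac{x^{\gamma+\kappa}}{(\gamma+1)(\gamma+\kappa)}.
\]

Fix $j$, and set $U_0=1$ and $U_{l+1}=P((a-\nu_j)U_l)$. Only exponents $\gamma\ge l\kappa$ occur in $U_l$, and for these $(\gamma+1)(\gamma+\kappa)\ge\kappa^2(l+1)^2$. Hence, for some $C_1\ge1$,
\[
\|U_l\|_{\mathfrak A}\le\frac{(C_1k_j)^{2l}}{(l!)^2},\qquad |U_l(x)|\le(x/r)^{l\kappa}\|U_l\|_{\mathfrak A}\quad(0<x\le r).
\]
The sum $U=\sum_lU_l$ therefore satisfies $\|U\|_{\mathfrak A}\le e^{2C_1k_j}$, $U(0)=1$ and $pU'=\int_0^x(a-\nu_j)U$. Moreover $U\ge\frac12$ on $(0,x_j)$, where $(x_j/r)^\kappa(C_1k_j)^2=\frac13$.

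The Wronskian $e_j\,pU'-U\,pe_j'$ is constant on $(0,r)$. It tends to $0$ as $x\to0$, because $pU'=O(x)$, $x\,d(x)^{1/2}\to0$ and $(pe_j')(0)=0$. Thus $e_j=c_jU$ on $(0,r)$. Since $\|e_j\|=1$, we have $|c_j|\le2x_j^{-1/2}\le Ck_j^{1/\kappa}$. Consequently $\|e_j\|_{\mathfrak A}\le Ce^{Ck_j}$, and \eqref{eq:exp} converges in $\mathfrak A$.

So $H-c$ is given near $0$ by an element of $\mathfrak A$. Each bounded subset of $\Gamma$ is finite. Hence this element either vanishes or has a least exponent $\gamma$ with nonzero coefficient, which proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) This follows from Proposition \ref{prop:switch}(2), Lemma \ref{lem:rigid}(2) and Corollary \ref{cor:wp}.

(ii) Let $E_\infty$ be the set of points of $\Omega$ at which the smooth function $H-c$ vanishes to infinite order. It is closed in $\Omega$. Let $x_0\in E_\infty$. By Lemma \ref{lem:rigid}(3), the Taylor series of $a$ at $x_0$ converges. Since $x_0$ is not a Cauchy point, $a$ is analytic near $x_0$. By Lemma \ref{lem:anal}(1) so is $H$, and thus $H\equiv c$ near $x_0$. Hence $E_\infty$ is also open.

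The bound $H\le Cd$ gives $H(x)\to0<c$ as $x\to1$. So $E_\infty\ne\Omega$, and therefore $E_\infty=\emptyset$. Every zero of $H-c$ in $\Omega$ is thus of finite order, and so is isolated. In particular $|E|=0$, and Corollary \ref{cor:wp} applies. The assertion on the analyticity of $H$ is Lemma \ref{lem:anal}(1).

(iii) The function $|H-c|$ is bounded below by a positive constant near $1$. If $\alpha<1$, the same is true near $0$, because $d(0^+)=0$. If $\alpha\ge1$ and $a$ is analytic at $0$, then Lemma \ref{lem:anal}(2) and $E_\infty=\emptyset$ give $|H-c|\ge x^\gamma/C$ near $0$.

In each of the three cases, therefore, $H-c$ has finitely many zeros in $\overline{\Omega_1}\cap\Omega$, all of finite order. So $\omega^*$ is a finite union of intervals. Moreover, there is $m\ge1$ such that
\[
|\Omega_1\cap\{|H-c|<t\}|\le Ct^{1/m}\qquad(t>0).
\]
Minimizing over $t$ in \eqref{eq:t} gives \eqref{eq:stab} with $k=m+1$. This last step is the usual quantitative bathtub argument; compare \cite{MPT}.
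\end{proof}

\section{Proofs of Theorems \ref{thm:final} and \ref{thm:generic}}

When $\sigma=T$, the function $F$ involves the terminal data $\eta$ without any smoothing. We use the Euler--Lagrange equation to show that these data are as regular as the target.

\begin{proof}[Proof of Theorem \ref{thm:final}]
Let $\beta^*$ solve (ROP). By Proposition \ref{prop:switch}(2) and \eqref{eq:EL}, $\mu$-a.e.\ $\eta$ has the form
\[
\eta=\frac{\|\eta\|}{\varepsilon_0}(y_d+f_\eta),\qquad f_\eta=S(T)\frac{S(T)\eta}{\|S(T)\eta\|}-\Lambda_{\beta^*}\eta .
\]
By \eqref{eq:semi} and the boundedness of $X$, we have $\|f_\eta\|_V\le C$ uniformly in $\eta$. For $0<h\le1$, choose $v_h\in V$ with $\|y_d-v_h\|+h\|v_h\|_V\le\varpi(h)$. Then $v=\varepsilon_0^{-1}\|\eta\|(v_h+f_\eta)$ satisfies
\[
\|v\|\le C,\qquad\|\eta-v\|+h\|v\|_V\le C\varpi(h).
\]
Applying Lemma \ref{lem:G}(3) and integrating against $\mu$, we get $F\in\cN$. Since $a=F$ a.e.\ on $E$ and $a$ is rougher than $y_d$, it follows that $|E|=0$. Corollary \ref{cor:wp} completes the proof.
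\end{proof}

The next proof tests a property along parallel lines, as in the theory of prevalence \cite{HSY}. The directions are lacunary series of classical type.

\begin{proof}[Proof of Theorem \ref{thm:generic}]
\emph{Step 1. Reduction to a property of $w$.}
Call a function \emph{regular on} a set $M$ if it has an analytic jet on $M$ (for (i)), or if it coincides a.e.\ on $M$ with an element of $\cN$ (for (ii)). This property passes to subsets and to linear combinations.

Suppose that $w$ is regular on no set of positive measure. Let $D$ be the set of $t$ for which $a_0+tw$ is regular on some set $M_t$ with $|M_t|>0$. For distinct $t,t'\in D$, the function $w$ is regular on $M_t\cap M_{t'}$, so this intersection is null. Hence $D$ is countable. For $t\notin D$, Theorem \ref{thm:main}(i) or Theorem \ref{thm:final} applies. It remains to check the assumption on $w$.

\emph{Step 2. The function in {\rm(i)}.}
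Let $n=2^{j-1}$. In the series for $w^{(n)}$, the $j$th term has amplitude $B_j=(2n/e)^{2n}$. The $i$th term has amplitude $B_j(te^{1-t})^{2n}$, where $t=2^{i-j}$. In the series for $4^{-j}w^{(n+1)}$, these amplitudes are multiplied by $t^2$. Since $te^{1-t}<1$ for $t\ne1$, dominated convergence gives
\[
\sum_{t\in2^{\mathbb Z}\setminus\{1\}}(1+t^2)(te^{1-t})^{2n}\to0\qquad(n\to\infty).
\]
Using $|\cos|+|\sin|\ge1$, we get $|w^{(n)}(x)|+4^{-j}|w^{(n+1)}(x)|\ge B_j/2$ for all $x$ and all large $j$. As $(B_j/(n+1)!)^{1/n}\to\infty$, the Taylor series of $w$ has radius zero everywhere.

Suppose that $w$ has an analytic jet $(b_n)$ on $M$. Locally Lipschitz functions that agree on a set have the same derivative a.e.\ on it. By induction, $b_n=w^{(n)}/n!$ a.e.\ on $M$. Hence $|M|=0$.

\emph{Step 3. The function in {\rm(ii)}.}
Choose positive integers $n_j$ and numbers $\delta_j>0$ such that, with $h_j=1/(2n_j)$,
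\[
2n_j\mid n_{j+1},\qquad\sum_j\delta_j<\infty,\qquad\delta_{j+1}n_{j+1}\ge10\,\delta_jn_j,\qquad\varpi(h_j)/\delta_j\to0.
\]
By Remark \ref{rem:varpi}, we can take $\delta_j=2^{-j}$ and $n_j$ growing fast enough. If $y_d\in V$, we take instead $n_j=2^{j^2}$ and $\delta_j=10^j/n_j$. Let
\[
w(x)=\sum_{j\ge1}\delta_j\cos(2\pi n_jx).
\]
This function is continuous. With the second choice it lies in $C^\gamma[0,1]$ for all $\gamma<1$, since $\sum\delta_jn_j^\gamma<\infty$.

In $w(x+h_j)-w(x)$, the terms of index greater than $j$ vanish. The $j$th term is $-2\delta_j\cos(2\pi n_jx)$, and the earlier terms contribute at most $\pi\sum_{i<j}\delta_in_i/n_j\le\pi\delta_j/9$. Thus
\[
|w(x+h_j)-w(x)|\ge\delta_j/2\quad\text{on }A_j=\{x:|\cos(2\pi n_jx)|\ge1/2\}.
\]
Suppose that $w=f\in\cN$ on a set $M\subset\Omega$ of positive measure, which we may take compact. Since $\chi_{A_j}\to2/3$ weak-star and translations are continuous in $L^1$, we have $|M\cap(M-h_j)\cap A_j|\to\frac23|M|$. So, for large $j$,
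\[
\tfrac14|M|\,\delta_j\le\int_M|f(x+h_j)-f(x)|dx\le C\varpi(h_j).
\]
This contradicts $\varpi(h_j)/\delta_j\to0$. For $y_d\in V$, neither $w$ nor $\cN$ depends on $y_d$, and hence neither does $D$.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}

We first show that the target can be chosen so as to produce a prescribed saddle point.

\begin{lemma}\label{lem:target}
Let $\eta^*\in V\setminus\{0\}$, and let $\beta^*$ maximize $\langle\beta,G(\eta^*)\rangle$ on $\cB$. Put $\hat\eta=\eta^*/\|\eta^*\|$, and assume that $\varepsilon_0\ge\|S(T)\|^2/\|S(T)\hat\eta\|$. Set
\[
y_d=\Lambda_{\beta^*}\eta^*+\varepsilon_0\hat\eta-\frac{S(2T)\hat\eta}{\|S(T)\hat\eta\|}\in V.
\]
Then {\rm(H)} holds and $\beta^*$ solves {\rm(ROP)}. Every solution $\beta$ of {\rm(ROP)} maximizes $\langle\,\cdot\,,G(\eta^*)\rangle$ on $\cB$ and satisfies $\Lambda_{\beta-\beta^*}\eta^*=0$.
\end{lemma}

\begin{proof}
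Write $S=S(T)$, and let $\|\eta\|=1$. Since $2\|S\eta\|\|S\hat\eta\|\le\|S\eta\|^2+\|S\hat\eta\|^2$,
\[
\|S\eta\|-\frac{\langle S\hat\eta,S\eta\rangle}{\|S\hat\eta\|}\le\frac{\|S(\eta-\hat\eta)\|^2}{2\|S\hat\eta\|}\le\frac{\varepsilon_0}2\|\eta-\hat\eta\|^2=\varepsilon_0(1-\langle\hat\eta,\eta\rangle).
\]
By homogeneity, $\ell(\eta)\le\langle\Lambda_{\beta^*}\eta^*,\eta\rangle$ for all $\eta$, with equality at $\eta^*$. In particular $\ell(\eta^*)>0$ by Lemma \ref{lem:uc}, so (H) holds. Also,
\[
J(\beta^*,\eta)\ge\tfrac12\langle\Lambda_{\beta^*}\eta,\eta\rangle-\langle\Lambda_{\beta^*}\eta^*,\eta\rangle\ge-\tfrac12\langle\Lambda_{\beta^*}\eta^*,\eta^*\rangle=J(\beta^*,\eta^*).
\]
Hence, for every $\beta\in\cB$,
\[
-\tfrac12N(\beta)^2\le J(\beta,\eta^*)\le J(\beta^*,\eta^*)=-\tfrac12N(\beta^*)^2.
\]
So $\beta^*$ solves (ROP), and both inequalities are equalities for any solution $\beta$. The second equality is the maximizing property. The first says that $\eta^*$ minimizes $J(\beta,\cdot)$, so \eqref{eq:EL} gives $\Lambda_\beta\eta^*=\Lambda_{\beta^*}\eta^*$.
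\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Choose a compact interval $K\subset\Omega_1$ with $|K|>\lambda|\Omega_1|$, and put
\[
\beta^*=\frac{\lambda|\Omega_1|}{|K|}\chi_K\in\cB.
\]
This is not a characteristic function. Since $\overline N=N^*$, it suffices to make $\beta^*$ the only solution of (ROP).

\emph{Step 1. Proof of {\rm(i)}.}
Choose $\phi\in C^\infty(\Omega)$ with $0<\phi\le1$ and $\{\phi=1\}=K$, subject to the following conditions. Near $1$, $\phi(x)=\int_x^1t^{-\alpha}dt$. Near $0$, $\phi(x)=x^{1-\alpha}$ if $\alpha<1$, and $\phi=\frac12$ if $\alpha\ge1$. Then $\phi\in D(A)$, and $(p\phi')'$ vanishes near both endpoints. Take $\nu>0$ with $e^{-\nu T}<\varepsilon_0$, and set
\[
a_0=\nu+(p\phi')'/\phi\in C^\infty[0,1].
\]

For $a=a_0$ we have $L\phi=\nu\phi$. The functions $v$ and $|v|$ have the same energy, so $L$ has a nonnegative ground state. It is not orthogonal to $\phi$, and therefore $\nu=\nu_1$. For $\eta^*=\phi$ we obtain
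\begin{equation}\label{eq:strict}
\|S(T)\|^2/\|S(T)\hat\eta\|=e^{-\nu T}<\varepsilon_0.
\end{equation}
Moreover $G(\phi)=g_0\phi^2$, where $g_0=\int_Ie^{-2\nu s}ds$. This function is maximal exactly on $K$, so Lemma \ref{lem:target} applies. Any solution $\beta$ of (ROP) satisfies
\[
0=\Lambda_{\beta-\beta^*}\phi=\Theta(L)\big((\beta-\beta^*)\phi\big),\qquad\Theta(t):=\int_Ie^{-s(t+\nu)}ds>0.
\]
Since $\Theta(L)$ is injective, $\beta=\beta^*$.

\emph{Step 2. Dependence on the potential.}
From now on $I=(0,s_2)$ and $\epsilon>0$. We write $G_a$ to display the potential. Let
\[
\mathcal Z=H^1(I;L^2(\Omega))\cap L^2(I;D(A)),
\]
which embeds in $C(\bar I;V)$. By maximal regularity for self-adjoint operators, $z\mapsto(z_s-Az+az,z(0))$ is an isomorphism from $\mathcal Z$ onto $L^2(I;L^2(\Omega))\times V$. It depends affinely and continuously on $a\in L^\infty(\Omega)$. Hence $z=S(\cdot)\eta\in\mathcal Z$ is a smooth function of $(a,\eta)\in H^1(\Omega)\times V$.

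The spaces $H^1(\Omega_1)$ and $H^2(\Omega_1)$ are algebras. So the expressions defining $G$ and $R$ are continuous quadratic maps from $\mathcal Z$ into $H^2(\Omega_1)$ and $H^1(\Omega_1)$, respectively. By \eqref{eq:G}, the map
\begin{equation}\label{eq:smooth}
H^1(\Omega)\times V\ni(a,\eta)\longmapsto G_a(\eta)\in H^3(\Omega_1)
\end{equation}
is therefore smooth.

\emph{Step 3. The plateau persists.}
Let $K'\subset\Omega_1$ be a compact interval with $K$ in its interior, and put $\Psi(a,\eta)=G_a(\eta)|_{K'}\in H^3(K')$. With $L=-A+a_0$,
\[
\partial_\eta\Psi(a_0,\phi)v=\big(2\phi\,\Theta(L)v\big)|_{K'}.
\]
This operator maps $V$ onto $H^3(K')$. Indeed, given $g\in H^3(K')$, extend $g/(2\phi)$ to a function $f\in H^3(\Omega)$ with compact support. Then $f\in D(A)$ and $Lf\in V$. For $t\ge\nu$,
\[
t\,\Theta(t)=\frac{t}{t+\nu}\big(1-e^{-s_2(t+\nu)}\big)\ge\tfrac12(1-e^{-2\nu s_2}).
\]
Hence $v=(L\Theta(L))^{-1}Lf$ lies in $V=D(L^{1/2})$, and $\Theta(L)v=f$. This is where $\sigma=T$ is essential.

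Apply the implicit function theorem on a closed complement of the kernel of $\partial_\eta\Psi(a_0,\phi)$. For $a$ near $a_0$ in $H^1(\Omega)$, we obtain $\eta_a\in V$ such that
\[
G_a(\eta_a)=g_0\phi^2\ \text{ on }K',\qquad \eta_a\to\phi\ \text{ in }V\text{ as }a\to a_0.
\]
Surjectivity is an open condition, so $\partial_\eta\Psi(a,\eta_a)$ is still onto for $a$ close enough to $a_0$. By \eqref{eq:smooth}, $G_a(\eta_a)\to g_0\phi^2$ uniformly on $\Omega_1$. Since $\sup_{\Omega_1\setminus K'}\phi<1$, the function $G_a(\eta_a)$ attains its maximum over $\Omega_1$ exactly on $K$, for $a$ close enough to $a_0$.

\emph{Step 4. Conclusion.}
By Duhamel's formula, $S(T)$ depends continuously on $a\in L^\infty(\Omega)$ in operator norm. The strict inequality in \eqref{eq:strict} therefore persists, and Lemma \ref{lem:target} applies to the potential $a$ with $\eta^*=\eta_a$.

Let $\beta$ solve (ROP) for the resulting target. It maximizes $\langle\,\cdot\,,G_a(\eta_a)\rangle$, so it vanishes outside $K$. For every $v\in V$,
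\[
0=2\langle\Lambda_{\beta-\beta^*}\eta_a,v\rangle=\int_K(\beta-\beta^*)\,\partial_\eta\Psi(a,\eta_a)v\,dx.
\]
Since $\partial_\eta\Psi(a,\eta_a)$ is onto $H^3(K')$, we get $\beta=\beta^*$. Polynomials are dense in $H^1(\Omega)$, so (ii) is proved.
\end{proof}

\begin{remark}
Replacing $\eta^*$ by a large positive multiple does not affect this proof, and makes $\|y_d\|$ arbitrarily large. The counterexamples therefore remain valid if the inequality in (H) is required for all $\|y_0\|\le1$.
\end{remark}

\end{document}
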